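# When blocking slows down Bayesian shrinkage samplers, and by how much

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors arising from normal scale mixture priors are commonly explored with a three-step Gibbs sampler. Rajaratnam, Sparks, Khare and Zhang merged the steps for the regression coefficients and the residual variance, and recommended the resulting two-step sampler when the number of covariates $p$ far exceeds the sample size $n$. We ask whether this merger can do harm, and find that it does so in that very regime once the global shrinkage parameter has a prior. For Bayesian ridge regression with a wide, well-conditioned design, we determine the autocorrelation times of both samplers to leading order. Under a uniform prior on the proportion of variance explained, one effective draw of $\sigma^2$ asymptotically takes $3p$ iterations with blocking and $5p/2$ without it. The geometric convergence rates can be reversed as well. A diffusion limit shows a similar reversal for the Bayesian lasso with a random regularization parameter. We also find the worst possible loss. For every prior and data set giving a spectral gap, the autocorrelation times of the two-step and three-step samplers satisfy $T_2+1\le\frac43(T_3+1)$, and the ridge model shows that $4/3$ cannot be improved.

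## 1 Introduction

Most shrinkage priors for linear regression make the coefficient vector $\beta$ normal given the residual variance $\sigma^2$ and a vector of scales $\tau$. This leads to a Gibbs sampler with one step for each of $\tau$, $\sigma^2$ and $\beta$, as in the Bayesian lasso of Park and Casella (2008). Rajaratnam and Sparks (2015) showed that such samplers are slow when $p/n$ is large, because $\beta$ and $\sigma^2$ are then strongly dependent.

Rajaratnam et al. (2015) observed that $(\beta,\sigma^2)$ can be drawn as one block at no extra cost. They proposed doing so for the whole class of scale mixtures, global-local priors included. Their evidence was a large drop in the autocorrelation of $\sigma^2$, together with a theorem that the two-step Bayesian lasso operator is trace class while the three-step operator is not Hilbert–Schmidt. Jin and Tan (2019) obtained similar results for grouped lasso models. In these theorems the overall amount of shrinkage is fixed, although in practice it is often given a prior.

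General theory does not say which sampler is faster. Liu, Wong and Kong (1994) proved that blocking reduces an operator norm, but they and Roberts and Sahu (1997) also constructed Gaussian targets for which it worsens the convergence rate. Mak and Hobert (2026) recently proved that blocking cannot destroy a spectral gap. Sharp comparisons of asymptotic variances are available between different scans of two fixed blocks (Qin, 2022). We know of no earlier sharp bound on the cost of merging blocks, and no example in which the merger of $\beta$ and $\sigma^2$ has a cost.

In this paper we supply both. First, we prove that merging two of three blocks multiplies $T+1$ by at most $4/3$, where $T$ is the integrated autocorrelation time of any function of the merged blocks. Next, we study ridge regression with a random scale and $p\gg n\gg1$. There the three-step sampler is, to leading order, at least as efficient as the two-step sampler for every function. The local ratio of their time scales is $1-\kappa+\kappa^2$, where $\kappa$ is essentially the proportion of variance explained. This ratio equals $3/4$ at $\kappa=1/2$, so the worst case allowed by the general bound occurs in a textbook model. Finally, for the Bayesian lasso with random $\lambda$, we show that blocking slows the limiting diffusion exactly where the proportion of variance explained is below a constant $\theta>0.68$.

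That a global scale needs order $p$ iterations to move is known. Agapiou et al. (2014) identified its diffusive behavior for a two-block sampler with known noise variance, and Johndrow, Orenstein and Bhattacharya (2020) update it with $\beta$ and $\sigma^2$ integrated out. What is new here is that updating an unknown $\sigma^2$ separately can accelerate this motion.

Section 2 describes the models and samplers, and Section 3 proves the general comparison. Sections 4 and 5 treat ridge regression and the lasso. Section 6 explains why the lag-one autocorrelation cannot detect the reversal. The longer proofs are in the Supplementary Material.

## 2 Bayesian shrinkage and the two samplers

Consider the model
$$
Y\mid\mu,\beta,\sigma^2\sim \mathrm N_n(\mu 1_n+X\beta,\sigma^2I_n),\qquad \beta\mid\sigma^2,\tau\sim \mathrm N_p(0,\sigma^2D_\tau),\qquad \pi(\mu,\sigma^2)\propto1/\sigma^2,
$$
where $X$ has centered columns, $D_\tau=\mathrm{Diag}(\tau_1,\dots,\tau_p)$, and $\tau$ has an independent prior. If the scales are built from further parameters, "the block $\tau$" means all of them.

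Put $N=n-1\ge3$. We integrate out $\mu$ and use an orthonormal basis of $1_n^\perp$, so that $X$ is $N\times p$ and the response is a vector $y\in\mathbb R^N$. We assume that $y\neq0$ and that the posterior $\pi$ of $(\beta,\sigma^2,\tau)$ is proper. Define
$$
A_\tau=X^{\mathsf T}X+D_\tau^{-1},\qquad \hat\beta=A_\tau^{-1}X^{\mathsf T}y,\qquad \Sigma_\tau=I_N+XD_\tau X^{\mathsf T},\qquad C_\tau=y^{\mathsf T}\Sigma_\tau^{-1}y,
$$
$$
w=C_\tau/\sigma^2,\qquad V=(\beta-\hat\beta)^{\mathsf T}A_\tau(\beta-\hat\beta)/\sigma^2 .
$$
The conditional distributions given by Rajaratnam et al. (2015) yield two facts. Under $\pi$, the variables $\tau$, $w\sim\chi^2_N$ and $V\sim\chi^2_p$ are independent. Also, $w+V\sim\chi^2_{N+p}$ is independent of $(\beta,\tau)$, while $\sigma^2(w+V)$ is a function of $(\beta,\tau)$.

Let $P_\tau$, $P_\sigma$, $P_\beta$ and $P_{\beta\sigma}$ denote conditional expectation given everything except the named block. These are orthogonal projections on $L^2(\pi)$, and we write $Q_i=I-P_i$. The two-step and three-step samplers have Markov operators
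$$
K_2=P_\tau P_{\beta\sigma},\qquad K_3=P_\tau P_\sigma P_\beta .
$$
The geometric convergence rate $\rho_j$ is the spectral radius of $K_j$ on the mean-zero space $L^2_0(\pi)$. The integrated autocorrelation time of a nonzero $f\in L_0^2(\pi)$ is
$$
T_j(f)=1+2\sum_{l\ge1}\langle f,K_j^lf\rangle/\|f\|^2 ,
$$
and other functions are centered first. The effective sample size of a long run is its length divided by $T_j(f)$.

**Remark.** Drawing $\beta$ before $\sigma^2$ replaces $P_\tau P_\sigma P_\beta P_\tau$ by its adjoint. This changes neither $\rho_3$ nor the autocorrelations of any function of $(\beta,\sigma^2)$, so our conclusions cover both orders.

The following lemma, proved in the Supplementary Material, describes the dependence that blocking removes.

**Lemma 1.** *Let $m=(N+p-2)/2$, $r^2=p/(N+p-2)$ and $\Gamma=(w+V-N-p)/2$. Then $\|P_\sigma P_\beta-P_{\beta\sigma}\|\le r$, and*
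$$
P_\sigma\Gamma=0,\qquad Q_\sigma\sigma^2=-\sigma^2(\Gamma+1)/m,\qquad P_\beta P_\sigma\sigma^2=r^2\sigma^2+(1-r^2)P_{\beta\sigma}\sigma^2 .
$$

We study two examples in detail. Each has a global scale $e^t$, where $t$ has prior $\nu_0$ with density $e^{-U_0}$ and marginal posterior $\nu$ with density $e^{-U}$. We write
$$
h=e^t/(1+e^t).
$$
When $X$ is scaled as in Corollary 6 and Theorem 8, $h$ is asymptotically the proportion of variance explained by the covariates. Rescaling $X$ merely shifts $t$.

### 2.1 Bayesian ridge regression

Here $\tau_1=\dots=\tau_p=e^t$. We assume that $U_0\in C^2$ and, for some constant $B$,
$$
0\le U_0''\le B(1+|U_0'|). \tag{1}
$$
This includes gamma, inverse gamma and lognormal priors on $e^t$, the half-Cauchy prior on $e^{t/2}$, and beta priors on $h$.

### 2.2 The Bayesian lasso with random $\lambda$

Here $\tau_j=e^t\ell_j$, where the $\ell_j$ are independent exponential variables with mean 2. This is the Bayesian lasso with $\lambda=e^{-t/2}$. As Rajaratnam et al. (2015) prescribe for global-local priors, $(t,\ell)$ is updated as one block. One draws $t\mid\beta,\sigma^2$ from a univariate density and then draws the $1/\ell_j$ from inverse Gaussian distributions.

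## 3 The largest possible cost of blocking

**Theorem 2.** *For every prior on $\tau$ and every data set, $\rho_2<1$ if and only if $\rho_3<1$. In that case, every nonconstant square-integrable function $f$ of $(\beta,\sigma^2)$ satisfies*
$$
\frac34\,\{T_2(f)+1\}\;\le\;T_3(f)+1\;\le\;\frac{2(n+p-3)}{n-3}\,\{T_2(f)+1\}. \tag{2}
$$
*The constant $3/4$ is best possible, even for $f=\sigma^2$.*

The proof uses the standard telescoping decomposition of a product of projections (see, for example, Xu and Zikatanov, 2002). The *increments* of $g$ are
$$
Q_\beta g,\quad Q_\sigma P_\beta g,\quad Q_\tau P_\sigma P_\beta g\quad\text{for }K=K_3,\qquad\qquad Q_{\beta\sigma}g,\quad Q_\tau P_{\beta\sigma}g\quad\text{for }K=K_2 .
$$
They sum to $(I-K)g$. Let $\|g\|_E^2$ be the sum of their squared norms, written $\|g\|_{E,j}^2$ when the sampler needs to be named. By Pythagoras,
$$
\|g\|_E^2=\|g\|^2-\|Kg\|^2=2\,\mathrm{Re}\langle g,(I-K)g\rangle-\|(I-K)g\|^2. \tag{3}
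$$
The dual norm is $\|f\|_*=\sup\{|\langle f,g\rangle|:\|g\|_E\le1\}$.

**Lemma 3.** *For either sampler:*

1. *If $i$ is one of its blocks, then $\|Q_ig\|\le\sqrt3\|g\|_E$. Hence $\|x\|_*\le\sqrt3\|x\|$ whenever $P_ix=0$.*
2. *$\|Q_{\beta\sigma}g\|\le(1-r^2)^{-1/2}\|g\|_E$.*
3. *$\|g\|_E\le2\|(I-K)g\|_*$ and $|\langle g,(I-K)g\rangle|\le3\|g\|_E^2$.*

Lemma 3 is proved in the Supplementary Material.

*Proof of Theorem 2.* Since $\|(I-K)g\|\le\sqrt3\|g\|_E$, identity (3) shows that 1 is in the spectrum of $K$ on $L_0^2(\pi)$ whenever $\|K\|=1$ there. Thus $\rho_j<1$ exactly when $\|g\|_{E,j}\ge c\|g\|$ on $L^2_0(\pi)$ for some $c>0$. Splitting $g=Q_{\beta\sigma}g+P_{\beta\sigma}g$ gives $\|g\|_{E,3}\le\sqrt2\|g\|_{E,2}$. Conversely, $\|g\|_{E,2}\le2\|Q_{\beta\sigma}g\|+\|Q_\tau g\|$, which Lemma 3 bounds by a multiple of $\|g\|_{E,3}$. This proves the first claim.

Now let $f=P_\tau f$ be centered with $\|f\|=1$, and put $g_j=(I-K_j)^{-1}f$. By (3), $T_j(f)=\|g_j\|_{E,j}^2$. Write $u_{\beta\sigma},u_\tau$ for the increments of $g_2$ and $x_\beta,x_\sigma,x_\tau$ for those of $g_3$. Both families sum to $f$, so
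$$
u_\tau-x_\tau=x_\beta+x_\sigma-u_{\beta\sigma}.
$$
The left side is annihilated by $P_\tau$ and the right side by $P_{\beta\sigma}$. This vector is therefore orthogonal to $u_\tau=P_{\beta\sigma}g_2-P_\tau P_{\beta\sigma}g_2$, which gives $\|u_\tau\|\le\|x_\tau\|$. Since $f$ is orthogonal to $u_\tau$ and $x_\tau$,
$$
T_2(f)+1=2\|u_{\beta\sigma}\|^2=2(1+\|u_\tau\|^2),
$$
$$
T_3(f)+1\ge1+\|x_\tau\|^2+\tfrac12\|x_\beta+x_\sigma\|^2=\tfrac32(1+\|x_\tau\|^2).
$$
The left inequality in (2) follows.

Next, $g_3=f+K_3g_3$ lies in the range of $P_\tau$, so it is orthogonal to $u_\tau$. By Lemma 3,
$$
T_3(f)+1=2\langle f,g_3\rangle=2\langle u_{\beta\sigma},Q_{\beta\sigma}g_3\rangle\le2\|u_{\beta\sigma}\|\{T_3(f)/(1-r^2)\}^{1/2}.
$$
Squaring gives the right inequality. Sharpness follows from Corollary 6 below on letting $a=b\to\infty$. $\square$

**Remark.** The proof of the left inequality uses nothing about regression. It applies to every three-block Gibbs sampler with a spectral gap. The right inequality is sharp up to a factor of 2, because for a point mass prior on $\tau$ and $N>4$ we have $T_2(\sigma^2)=1$ and $T_3(\sigma^2)+1=2/(1-r^2)$.

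## 4 Reversal for Bayesian ridge regression

In the model of Section 2.1, define
$$
\kappa(t)=-\frac{d}{dt}\log C_\tau\in[0,1],\qquad \gamma_2=1,\qquad\gamma_3=1-\kappa+\kappa^2 .
$$
A heuristic explains these weights. Each Gibbs step can change $\log\|\beta\|^2-\log\sigma^2-t$ only by about $p^{-1/2}$. To raise $t$ by one unit, the chain must also lower $\log\sigma^2$ by $\kappa$ and raise $\log\|\beta\|^2$ by $1-\kappa$. Diffusive motion costs the square of the displacement assigned to each step. The three-step sampler thus pays $1+\kappa^2+(1-\kappa)^2=2\gamma_3$, whereas the two-step sampler pays $1+\{\kappa+(1-\kappa)\}^2=2\gamma_2$.

To state the result, for $f\in L_0^2(\pi)$ let
$$
\psi_f(t)=e^{U(t)}\int_t^\infty E(f\mid t=s)\,e^{-U(s)}\,ds,
$$
so that $\langle f,F\rangle=\int\psi_fF'\,d\nu$ for functions $F$ of $t$. Let $G_jf$ be the centered primitive of $\gamma_j\psi_f$. Then $\langle f,G_j\tilde f\rangle=\int\gamma_j\psi_f\psi_{\tilde f}\,d\nu$, so $G_j$ is self-adjoint and positive. By duality, its norm $\Lambda_j$ is the best constant in the weighted Poincaré inequality
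$$
\mathrm{Var}_\nu(F)\le\Lambda_j\int (F')^2\gamma_j^{-1}\,d\nu. \tag{4}
$$
Note that $\frac34\Lambda_2\le\Lambda_3\le\Lambda_2$. Finally, let $\varepsilon$ be the logarithm of the condition number of $XX^{\mathsf T}$, and put
$$
\delta=(\varepsilon+1/N+N/p)^{1/2}.
$$
For a design with independent standard normal entries and $p/n\to\infty$, we have $\varepsilon=O_P(\sqrt{n/p})$. Hence $\delta\to0$ if also $n\to\infty$.

**Theorem 4.** *Assume (1). There are $\delta_0,C>0$, depending only on $B$, such that the following holds for every $y\ne0$ whenever $\delta\le\delta_0$. For $j=2,3$ we have $\rho_j<1$ and*
$$
\Big\|(I-K_j)^{-1}-\frac p2\,G_j\Big\|\le C\delta\,p\Lambda_2 \quad\text{on }L_0^2(\pi). \tag{5}
$$
*Consequently, for every $f\in L^2_0(\pi)$ with $\|f\|=1$,*
$$
\Big|T_j(f)-p\int\gamma_j\psi_f^2\,d\nu\Big|\le C\delta\,p\Lambda_2, \tag{6}
$$
*and the convergence rates satisfy*
$$
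\frac1{1-\rho_2}\ge(1-C\delta)\frac{p\Lambda_2}2,\qquad \frac1{1-\rho_3}\le(1+C\delta)\frac{p\Lambda_3}2 . \tag{7}
$$

Up to the error in (6), blocking therefore *adds* $p\int\kappa(1-\kappa)\psi_f^2\,d\nu$ to the autocorrelation time of $f$.

The proof rests on an approximate solution of the Poisson equation, which is constructed in the Supplementary Material. From now on, constants $c$ and $C$ may change from line to line.

**Lemma 5.** *Under the assumptions of Theorem 4, $\Lambda_2<\infty$ and $1/N\le C\delta^2\Lambda_2$. Let $f=U'\psi-\psi'$ with $\psi\in C_c^\infty(\mathbb R)$. Then for $j=2,3$ we have $\|f\|_*\le C\sqrt{p\Lambda_2}\,\|f\|$, and there is $g\in L_0^2(\pi)$ with*
$$
\Big\|g-\frac p2G_jf\Big\|\le C\delta p\Lambda_2\|f\|,\qquad \|f-(I-K_j)g\|_*\le C\delta\sqrt{p\Lambda_2}\,\|f\| .
$$

*Proof of Theorem 4.* The functions $U'\psi-\psi'$ are dense in $L_0^2(\nu)$, since a function orthogonal to all of them has zero weak derivative. For any $f\in L_0^2(\pi)$ we have $G_jQ_{\beta\sigma}f=0$, and Lemmas 3 and 5 give
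$$
\|Q_{\beta\sigma}f\|_*\le C\sqrt{p/N}\,\|f\|\le C\delta\sqrt{p\Lambda_2}\,\|f\|.
$$
So the conclusions of Lemma 5 hold for a dense set of $f\in L_0^2(\pi)$.

By duality, the bound on $\|f\|_*$ gives $\|u\|\le C\sqrt{p\Lambda_2}\|u\|_E$ on $L_0^2(\pi)$, and so $\|K_j\|<1$. Applying this and Lemma 3 to $u=(I-K_j)^{-1}f-g$ yields
$$
\|u\|\le C\sqrt{p\Lambda_2}\,\|f-(I-K_j)g\|_*\le C\delta p\Lambda_2\|f\| .
$$
This proves (5). Lemma 5 also gives $1\le C\delta p\Lambda_2$, so (6) follows from $T_j(f)+1=2\langle f,(I-K_j)^{-1}f\rangle$.

The operator $K_2$ maps into the range of $P_\tau$, where it is positive and self-adjoint. Hence $\|(I-K_2)^{-1}\|\le1+1/(1-\rho_2)$, which gives the first half of (7).

For the second half, take $z$ in the spectrum of $K_3$ with $|z|=\rho_3$, and let $\zeta=1/(1-z)$. A boundary point of the spectrum is an approximate eigenvalue, so Lemma 3 and (3) give $|1-z|\le3(1-|z|^2)\le6(1-\rho_3)$. If $|\zeta|\le p\Lambda_2/16$, then $1/(1-\rho_3)\le6|\zeta|\le p\Lambda_3/2$.

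Suppose instead that $|\zeta|>p\Lambda_2/16$. By (5) and the self-adjointness of $G_3$, the point $\zeta$ is within $C\delta p\Lambda_2$ of the interval $[0,p\Lambda_3/2]$. Thus $\mathrm{Re}\,\zeta-\frac12\ge(1-C\delta)|\zeta|$, and
$$
\frac1{1-\rho_3}\le\frac2{1-|z|^2}=\frac{|\zeta|^2}{\mathrm{Re}\,\zeta-1/2}\le(1+C\delta)\frac{p\Lambda_3}2.\qquad\square
$$

For beta priors the constants are explicit.

**Corollary 6.** *Let $N\to\infty$, $p/N\to\infty$ and $N\varepsilon\to0$. Scale $X$ so that the smallest eigenvalue of $XX^{\mathsf T}$ is 1, and give $h$ a $\mathrm{Beta}(a,b)$ prior. Then, for arbitrary nonzero responses,*
$$
\frac{T_2(\sigma^2)}p\to\frac{a+b+1}{ab},\qquad \frac{T_3(\sigma^2)}p\to\frac{a+b+1}{ab}-\frac1{a+b}.
$$
*If $a=b>1$, then also*
$$
\liminf\frac{1-\rho_3}{1-\rho_2}\ge\frac43\cdot\frac{6a-4}{6a-3}.
$$

The last bound exceeds 1 as soon as $a>7/6$. The condition $N\varepsilon\to0$ holds in probability for Gaussian designs when $n^3/p\to0$. It holds with $\varepsilon=0$ when $X$ consists of repeated copies of an orthogonal matrix.

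*Proof.* By (S2) and (S4) in the Supplementary Material, $d\nu/d\nu_0\to1$ and $U'-U_0'\to0$ uniformly, where $U_0'=(a+b)h-a$. In particular $\Lambda_2$ stays bounded. Moreover, $\kappa=h+O(\varepsilon)$ and $C_\tau/\|y\|^2=1-h+O(\varepsilon)$.

Since $\sigma^2=C_\tau/w$, the centered version of $N\sigma^2/\|y\|^2$ equals $-U'/(a+b)+o(1)$ in $L^2(\pi)$. As $\psi_{U'}=1$, inequality (6) gives
$$
\frac{T_j(\sigma^2)}p\to\frac{E_{\nu_0}\gamma_j}{(a+b)^2\,\mathrm{Var}_{\nu_0}(h)}=\frac{a+b+1}{ab}\,E_{\nu_0}\gamma_j,
$$
with $\kappa$ replaced by $h$ in $\gamma_3$. The first claim follows because $E_{\nu_0}\{h(1-h)\}=ab/\{(a+b)(a+b+1)\}$.

By (4), replacing $(\nu,\kappa)$ by $(\nu_0,h)$ changes $\Lambda_j$ by a factor $1+o(1)$, so we make this replacement. When $a=b$ we have $U_0'=a\tanh(t/2)$. The function $F=\sinh(t/2)$ is square-integrable and satisfies $F''-U_0'F'=-(2a-1)F/4$. Hence $\Lambda_2\ge4/(2a-1)$.

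The positive function $\phi=\cosh^{4/3}(t/2)$ satisfies
$$
-\phi''+U_0'\phi'+U_0''\phi=\tfrac19(6a-4)(1-h+h^2)\,\phi .
$$
For $f=U_0'\psi-\psi'$ with $\psi\in C_c^\infty$, integration by parts then gives
$$
\int f^2d\nu_0=\int\{(\psi')^2+U_0''\psi^2\}\,d\nu_0=\int\phi^2\{(\psi/\phi)'\}^2d\nu_0+\frac{6a-4}9\int\gamma_3\psi^2d\nu_0 .
$$
Thus $\Lambda_3\le9/(6a-4)$, and (7) completes the proof. $\square$

## 5 Reversal for the Bayesian lasso

The local scales enter the answer through one constant. Let $E_0$ denote prior expectation for a pair $(\ell,v)$, where $\ell$ is exponential with mean 2 and $v\mid\ell\sim\mathrm N(0,\ell)$. Then $v$ is standard Laplace. Put
$$
K_0g(v)=E_0\{E_0(g\mid\ell)\mid v\},\qquad S(v)=(|v|-1)/2 .
$$

**Lemma 7.** *The series $\chi=\sum_{l\ge0}K_0^lS$ converges to an even, centered, Lipschitz function, and*
$$
\theta:=2E_0(S\chi)=E_0\{v\chi'(v)\}\ge\frac{\pi}{4\pi-8}>0.68 .
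$$

Write $x_1,\dots,x_p$ for the columns of $X$. We consider sequences of designs with
$$
N\to\infty,\qquad N^6/p\to0,\qquad N\|2XX^{\mathsf T}-I_N\|\to0,\qquad\sum_j\|x_j\|^4=O(N^2/p). \tag{8}
$$
Given the first two conditions, independent $\mathrm N(0,1/(2p))$ entries satisfy the last two in probability. We have not tried to optimize the exponent 6.

**Theorem 8.** *In the model of Section 2.2, let $U_0$ be fixed, smooth and convex, let (8) hold, and let the nonzero responses be arbitrary. Put*
$$
\gamma_2=\theta,\qquad\gamma_3=\theta(1-h)+h^2,\qquad \mathcal L_jF=2e^{U_0}\big(e^{-U_0}F'/\gamma_j\big)' .
$$
*Then for $j=2,3$, every $F\in L^2(\nu_0)$ and every $s\ge0$,*
$$
\big\|K_j^{\lfloor sp\rfloor}F-e^{s\mathcal L_j}F\big\|_{L^2(\pi)}\to0 .
$$
*If $h$ has a $\mathrm{Beta}(a,b)$ prior and $c_j(l)$ is the lag-$l$ autocorrelation of $\sigma^2$, then*
$$
\lim_{M\to\infty}\ \lim_{p\to\infty}\ \frac1p\Big\{1+2\sum_{1\le l\le Mp}c_j(l)\Big\}=\frac{a+b+1}{ab}\,E_{\nu_0}\gamma_j . \tag{9}
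$$

Both results are proved in the Supplementary Material. Since $\gamma_2-\gamma_3=h(\theta-h)$, the three-step diffusion is the faster one exactly where $h<\theta$. The limit (9) is smaller for the three-step sampler exactly when
$$
\frac{a+1}{a+b+1}<\theta .
$$
By Lemma 7, this holds whenever $a\le b$ and $b\ge1$, which includes the uniform prior.

**Remark.** Theorem 8 is weaker than Theorem 4. It controls autocorrelations up to any fixed multiple of $p$, but we have not proved that the limits in (9) can be exchanged, and we make no claim about $\rho_j$ for the lasso.

## 6 Why the lag-one autocorrelation misses the effect

Let $N>4$ and let $f$ be $\sigma^2$, centered and normalized. The lag-one autocorrelations are $c_2(1)=\|P_{\beta\sigma}f\|^2$ and $c_3(1)=\langle f,P_\beta P_\sigma f\rangle$. Lemma 1 therefore gives, for every prior and data set,
$$
1-c_3(1)=\frac{n-3}{n+p-3}\,\{1-c_2(1)\}. \tag{10}
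$$
The case of fixed $\tau$ is due to Rajaratnam and Sparks (2015).

From the two-step values for the three Bayesian lasso examples of Rajaratnam et al. (2015, Table 1), identity (10) predicts three-step values $0.774$, $0.954$ and $0.995$. The reported values are $0.779$, $0.956$ and $0.994$. For their spike-and-slab example it predicts $0.638$ against a reported $0.517$, a discrepancy we cannot explain.

Thus this diagnostic always favors blocking, by a factor that depends only on $n$ and $p$. It does so even in the settings of Corollary 6, where blocking lowers the effective sample size of $\sigma^2$ itself.

---

# Supplementary Material

Section S1 proves Lemmas 1 and 3 and records identities common to both models. Section S2 proves Lemma 5. Section S3 proves Lemma 7 and Theorem 8.

## S1 General identities

*Proof of Lemma 1.* The independence of $w+V$ and $(\beta,\tau)$ gives $P_\sigma\Gamma=0$ and $P_\sigma\sigma^2=\sigma^2(w+V)/(2m)$. Hence $P_\beta P_\sigma\sigma^2=(C_\tau+p\sigma^2)/(2m)$. Together with $P_{\beta\sigma}\sigma^2=C_\tau/(N-2)$, this proves the displayed identities.

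Now fix $\tau$. On functions of $\sigma^2$, the operator $P_\beta P_\sigma$ is positive and self-adjoint. It is the Markov operator of the random map $s\mapsto(C_\tau+s\chi^2_p)/\chi^2_{N+p}$, with independent chi-square variables. This map contracts expected distances by the factor $r^2$.

For bounded, centered, Lipschitz $g$ it follows that $\langle g,(P_\beta P_\sigma)^lg\rangle=O(r^{2l})$, so the spectral measure of $g$ is supported in $[0,r^2]$. Such functions are dense. Thus $\|P_\sigma g\|^2=\langle g,P_\beta P_\sigma g\rangle\le r^2\|g\|^2$ for all centered functions of $\sigma^2$. Integrating over $\tau$ proves the norm bound. $\square$

*Proof of Lemma 3.* The vector $Q_ig$ is the increment for block $i$ plus $Q_i$ applied to the sum of the earlier increments. Its norm is thus at most the sum of the norms of all the increments, which proves part 1.

Part 2 is immediate for $K_2$. For $K_3$, Lemma 1 gives
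$$
\|g\|_E^2\ge\|g\|^2-\|P_\sigma P_\beta g\|^2=\|Q_{\beta\sigma}g\|^2-\|P_\sigma P_\beta Q_{\beta\sigma}g\|^2\ge(1-r^2)\|Q_{\beta\sigma}g\|^2 .
$$
For part 3, identity (3) gives $\|g\|_E^2\le2\|g\|_E\|(I-K)g\|_*$. Applying part 1 to each increment gives $\|(I-K)g\|_*\le3\|g\|_E$. $\square$

Put
$$
R=\beta^{\mathsf T}D_\tau^{-1}\beta/\sigma^2,\qquad\kappa_\tau=1-y^{\mathsf T}\Sigma_\tau^{-2}y/C_\tau,\qquad d_\tau=\mathrm{tr}(I_N-\Sigma_\tau^{-1}).
$$
Both $\kappa_\tau$ and $d_\tau/N$ are weighted averages of the eigenvalues of $I_N-\Sigma_\tau^{-1}$. Since $\hat\beta=D_\tau X^{\mathsf T}\Sigma_\tau^{-1}y$ and $XA_\tau^{-1}X^{\mathsf T}=I_N-\Sigma_\tau^{-1}$,
$$
P_\beta R=\kappa_\tau w+p-d_\tau,\qquad P_\beta\Gamma=(w-N)/2 . \tag{S1}
$$
The marginal likelihood of $\tau$ is proportional to
$$
L_\tau=(\det\Sigma_\tau)^{-1/2}(C_\tau/\|y\|^2)^{-N/2},\qquad\text{and}\qquad|\log L_\tau|\le\tfrac N2\log\mathrm{cond}(XD_\tau X^{\mathsf T}). \tag{S2}
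$$

We also need bounds on the residual sum of squares $w+V-R=\|y-X\beta\|^2/\sigma^2$. Given $\tau$, it is distributed as
$$
\big\|\sqrt{w/C_\tau}\,\Sigma_\tau^{-1}y+(I_N-\Sigma_\tau^{-1})^{1/2}z\big\|^2,
$$
where $z\sim\mathrm N_N(0,I_N)$ is independent of $w$. Since $\|\Sigma_\tau^{-1}y\|^2\le C_\tau$, expanding the square shows that its conditional mean is at most $2N$ and its conditional standard deviation is at most $C\sqrt N$.

Both main proofs use perturbed test functions, in the manner of Papanicolaou, Stroock and Varadhan (1977). The next lemma contains the algebra. We write $\bullet=\beta$ for $K_3$ and $\bullet=\beta\sigma$ for $K_2$.

**Lemma 9.** *Let $f,F,\psi,k$ be functions of $t$, with $k=0$ when $K=K_2$. Let $H$ be a function of $\tau$, and let $1+\xi$ be $\sigma^2$ times a function of $t$. Suppose that $P_\tau(f-\psi J)=0$ and that all terms below are square-integrable. Define*
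$$
g=\tfrac p2F-mk\psi\xi+H+Q_\bullet\{\psi(J-k\Gamma)\},
$$
$$
\Omega=\tfrac p2F-mk\psi\xi+H+\psi(J-k\Gamma),\qquad e=k\psi(\xi\Gamma+1+\xi).
$$
*Then $P_\sigma e=0$ and*
$$
f-(I-K)g=P_\bullet\{\psi(J-k\Gamma)\}-e+Q_\tau(f+e-\Omega). \tag{S3}
$$

*Proof.* The first increment of $g$ is $Q_\bullet\{\psi(J-k\Gamma)\}$, and $P_\bullet g=\frac p2F-mk\psi\xi+H$. By Lemma 1, the $\sigma$-increment is $k\psi(1+\xi)(\Gamma+1)=k\psi\Gamma+e$. This expression vanishes for $K_2$, and it shows that $P_\sigma e=0$. The last increment is $Q_\tau(P_\bullet g-k\psi\Gamma-e)$. Subtracting the increments from $f=\psi J+Q_\tau(f-\psi J)$ gives (S3). $\square$

We shall bound the last term in (S3) with the inequality of Brascamp and Lieb (1976). It states that a density $e^{-\Phi}$ on $\mathbb R$ with $\Phi''>0$ satisfies $\mathrm{Var}(u)\le E\{(u')^2/\Phi''\}$. Below, $\partial_t$ denotes differentiation with $(\beta,\sigma^2)$ held fixed.

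## S2 Proof of Lemma 5

We take $\delta_0$ small enough that $\varepsilon\le1$, $N\ge20$ and $p\ge2N$.

*Step 1: the marginal posterior.* In this model $\kappa_\tau=\kappa$. Write $d=d_\tau$. The eigenvalues $\alpha_i$ of $I_N-\Sigma_\tau^{-1}$ satisfy $\alpha_i'=\alpha_i(1-\alpha_i)$ and differ from one another by at most $\varepsilon/4$. In the eigenbasis, $\kappa=\sum q_i\alpha_i$ with probability weights $q_i\propto y_i^2(1-\alpha_i)$. Differentiation gives
$$
\kappa'=\sum q_i\alpha_i(1-\alpha_i)-\sum q_i(\alpha_i-\kappa)^2 .
$$
By (S2), $U'=U_0'+(d-N\kappa)/2$. Therefore
$$
|\kappa'|\le1,\qquad|U'-U_0'|\le N\varepsilon,\qquad|U''-U_0''|\le N\varepsilon . \tag{S4}
$$
A log-concave law on $\mathbb R$ has a finite Poincaré constant (Bobkov, 1999). By (S2), $d\nu/d\nu_0$ is bounded above and away from zero, so $\Lambda_2<\infty$.

For $f=U'\psi-\psi'$ we have $\psi_f=\psi$, and integration by parts gives $\|f\|^2=\|\psi'\|^2+\int U''\psi^2d\nu$. Hence
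$$
\|\psi\|\le\sqrt{\Lambda_2}\,\|f\|,\qquad\|\psi'\|\le\|f\|+\sqrt{N\varepsilon}\,\|\psi\| . \tag{S5}
$$
To bound $\Lambda_2$ from below, temporarily take $\psi$ with $0\le\psi\le1$, $|\psi'|\le1$ and $\|\psi\|^2\ge1/2$. Then $\int|U'|\psi^2d\nu\le\|f\|+1$, so (1) and (S4) give $\|f\|^2\le C(1+N\varepsilon+\|f\|)$. Thus $\|f\|^2\le CN\delta^2$, and (S5) gives $1/N\le C\delta^2\Lambda_2$.

*Step 2: a decomposition of $f$.* Return to a general $\psi\in C_c^\infty$, and let $Z=\{R-E(R\mid t)\}/2$. By (S1),
$$
\partial_t\log\pi=-U_0'+(R-p)/2=-U'+Z .
$$
Thus $f-\psi Z=-\psi'-\psi\,\partial_t\log\pi$ is annihilated by $P_\tau$. Also by (S1), $P_\beta(Z-\kappa\Gamma)=0$ and $P_{\beta\sigma}Z=0$. The three terms of
$$
f=(f-\psi Z)+\kappa\psi\Gamma+\psi(Z-\kappa\Gamma)
$$
are therefore annihilated by $P_\tau$, $P_\sigma$ and $P_\beta$ respectively. The last two are also annihilated by $P_{\beta\sigma}$.

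Given $t$, the variable $2(\Gamma-Z)$ is the centered residual sum of squares. By the representation in Section S1, its conditional $L^4$ norm is at most $C\sqrt N$. The conditional $L^4$ norms of $\Gamma$ and $Z$ are thus at most $C\sqrt p$. Lemma 3 now gives
$$
\|f\|_*\le C(\|f\|+\sqrt p\,\|\psi\|)\le C\sqrt{p\Lambda_2}\,\|f\| .
$$

*Step 3: the approximate solution.* Apply Lemma 9 with
$$
F=G_jf,\qquad J=Z,\qquad H=0,\qquad\xi=(N-2)/w-1,
$$
and with $k=\kappa$ for $K_3$. For both samplers $F'=(1-k+k^2)\psi$, and the first term in (S3) vanishes by Step 2.

Given $t$, the variable $\xi$ has mean zero and $L^4$ norm at most $C/\sqrt N$. Hence $g\in L_0^2(\pi)$, and
$$
\|g-\tfrac p2F\|\le C\frac p{\sqrt N}\|\psi\|\le C\delta p\Lambda_2\|f\|,\qquad\|e\|\le C\sqrt{p/N}\,\|\psi\| .
$$
Write $\Omega=\Omega_0+k\psi(Z-\Gamma)$, where
$$
\Omega_0=\tfrac p2F-mk\psi\xi+(1-k)\psi Z .
$$
Then $\|\Omega-\Omega_0\|\le C\sqrt N\|\psi\|$. Since $\partial_t\xi=\kappa(1+\xi)$ and $k\kappa=k^2$,
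$$
\partial_t\Omega_0=\tfrac p2(1-k+k^2)\psi-m\{k^2\psi(1+\xi)+(k\psi)'\xi\}+\{(1-k)\psi\}'Z+(1-k)\psi\,\partial_tZ .
$$
Here $m=p/2+O(N)$ and $\partial_tZ=-(R+N\kappa'-d')/2=-p/2-Z+O(N)$. The terms of order $p$ cancel, because
$$
(1-k+k^2)-k^2-(1-k)=0 .
$$
So the $L^4$ norm of $\partial_t\Omega_0$ given $t$ is at most $C\{pN^{-1/2}(|\psi|+|\psi'|)+N|\psi|\}$.

The negative log-density of $t$ given $(\beta,\sigma^2)$ has second derivative $U_0''+R/2\ge R/2$. Projecting $\beta$ onto the null space of $X$ shows that, given $t$, $R$ dominates a $\chi^2_{p-N}$ variable. Thus $E(R^{-2}\mid t)\le Cp^{-2}$. The Brascamp–Lieb and conditional Cauchy–Schwarz inequalities give
$$
\|Q_\tau\Omega_0\|\le\big[2E\{(\partial_t\Omega_0)^2/R\}\big]^{1/2}\le C\big\{\sqrt{p/N}\,(\|\psi\|+\|\psi'\|)+\sqrt N\,\|\psi\|\big\}.
$$
Combining (S3), Lemma 3, (S5) and the bound $1/N\le C\delta^2\Lambda_2$, we obtain
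$$
\|f-(I-K_j)g\|_*\le C\big\{\sqrt{p/N}\,\|f\|+\delta\sqrt p\,\|\psi\|\big\}\le C\delta\sqrt{p\Lambda_2}\,\|f\|.\qquad\square
$$

## S3 Proofs for the Bayesian lasso

*Proof of Lemma 7.* Given $|v|=u$, the Laplace transform of $\ell$ is
$$
(1+2s)^{-1/2}\exp\{-u(\sqrt{1+2s}-1)\}.
$$
These conditional laws can therefore be realized by an increasing process $\ell(u)$ with stationary independent increments. Direct integration gives
$$
E\sqrt{\ell(u)}=\frac{e^u}{\sqrt{2\pi}}\int_0^\infty e^{-u^2/(2x)-x/2}\,dx\le\sqrt{2/\pi}\,e^u,
$$
with equality at $u=0$. By concavity of the square root,
$$
E\{\sqrt{\ell(u+s)}-\sqrt{\ell(u)}\}\le E\{\sqrt{\ell(s)}-\sqrt{\ell(0)}\}\le\sqrt{2/\pi}\,(e^s-1).
$$
Subdividing $[u,u+s]$ improves the bound to $\sqrt{2/\pi}\,s$.

If $g$ is 1-Lipschitz, then $E_0(g\mid\ell)$ is a $\sqrt{2/\pi}$-Lipschitz function of $\sqrt\ell$. Hence $K_0g$ is $(2/\pi)$-Lipschitz. A centered 1-Lipschitz function is bounded by $1+|v|$, so the series converges as claimed. Integration by parts gives $E_0(v\chi')=E_0\{(|v|-1)\chi\}=\theta$.

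Finally, $K_0$ is positive and self-adjoint, $E_0S^2=1/4$, and
$$
E_0(SK_0S)/E_0S^2=\mathrm{Var}\{E_0(|v|\mid\ell)\}=4/\pi-1 .
$$
Jensen's inequality for the spectral measure of $S$ gives $\theta\ge\frac12(2-4/\pi)^{-1}$. $\square$

*Proof of Theorem 8.* Let $v=e^{-t/2}\beta/\sigma$. Under the prior, the pairs $(\ell_j,v_j)$ are independent copies of the pair in Section 5, and are independent of $t$. Put
$$
W=\sum_j\ell_jx_jx_j^{\mathsf T},\qquad\eta=\Big(\sum_j\|x_j\|^4\Big)^{1/2}.
$$
Then $\Sigma_\tau=I_N+e^tW$, and $N^2\eta\to0$ by (8). Fix $F\in C_c^\infty(\mathbb R)$ with support $\mathcal T$. Constants may depend on $F$.

*Step 1: comparison with the prior.* The Frobenius norm $\|W-E_0W\|_{\mathrm F}$ is an $\eta$-Lipschitz function of $\ell$ with prior mean at most $2\eta$. Products of exponential laws have a dimension-free Poincaré constant, which implies exponential concentration of Lipschitz functions (Gromov and Milman, 1983). Thus
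$$
\mathrm{Pr}_0(\|W-E_0W\|_{\mathrm F}>s)\le Ce^{-cs/\eta}.
$$
On the event $\mathcal A=\{\|W-E_0W\|_{\mathrm F}\le\sqrt\eta\}$ we have $N\|W-I_N\|\to0$ uniformly, so $L_\tau\to1$ uniformly by (S2). Moreover, $N^{-1}\log\mathrm{Pr}_0(\mathcal A^c)\to-\infty$, and $E_0\|W\|^{qN}=O(1)$ for each fixed $q$.

For every $t$ we have $L_\tau\le\|W\|^{N/2}(\det W)^{-1/2}$. The Cauchy–Binet formula and the weighted arithmetic–geometric mean inequality give
$$
\det W\ge\det(XX^{\mathsf T})\prod_j\ell_j^{\,x_j^{\mathsf T}(XX^{\mathsf T})^{-1}x_j}.
$$
The exponents sum to $N$ and tend to zero uniformly. Since $E_0\ell_1^{-1/2}<\infty$, it follows that $\sup_tE_0L_\tau^q\le e^{C_qN}$ for large $p$. Applying Cauchy–Schwarz on $\mathcal A^c$ gives
$$
\sup_tE_0|L_\tau-1|^q\to0\qquad\text{for every }q\ge1 . \tag{S6}
$$
In particular, $d\nu/d\nu_0\to1$ uniformly.

The posterior density of $(t,\ell,v)$ with respect to the prior is therefore $1+o(1)$ times
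$$
\frac{\int_0^\infty s^{N-1}\exp\{-\frac12\big\|sy/\|y\|-e^{t/2}Xv\big\|^2\}\,ds}{\int_0^\infty s^{N-1}e^{-s^2/2}\,ds}\le C^N\big(1+e^t\|Xv\|^2/N\big)^{N/2}.
$$
The bound follows by replacing the norm in the exponent by $|s-e^{t/2}\|Xv\||$. Under the prior, given $\ell$, $\|Xv\|^2$ is dominated by $\|W\|\chi^2_N$. By Cauchy–Schwarz, every nonnegative function $u(\ell,v)$ thus satisfies
$$
E_\pi(u;\,t\in\mathcal T)\le e^{CN}(E_0u^2)^{1/2}.
$$

Suppose that $|u(\ell_1,v_1)|\le C(1+\ell_1+|v_1|)$. Under the prior, the average $p^{-1}\sum_ju(\ell_j,v_j)$ has bounded moments. By Bernstein's inequality, it deviates from $E_0u$ by a fixed amount with probability at most $2e^{-cp}$. The prior moments of $p/\|v\|_1\le\prod_j|v_j|^{-1/p}$ are bounded too, because $E_0|v_1|^{-1/2}<\infty$. Since $N=o(p)$, we conclude that
$$
\frac1p\sum_ju(\ell_j,v_j)\to E_0u\quad\text{and}\quad\frac p{\|v\|_1}\to1\qquad\text{in every }L^q(\pi),\ q<\infty,\text{ on }\{t\in\mathcal T\}. \tag{S7}
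$$

*Step 2: the perturbed test function.* Let $k=h$ for $K_3$ and $k=0$ for $K_2$, so that the weight of either sampler is $\gamma=\theta(1-k)+k^2$. Put
$$
\psi=F'/\gamma,\qquad f=U_0'\psi-\psi'=-\mathcal LF/2,\qquad Z=(R-p)/2 .
$$
With $\bar\chi(\ell)=E_0(\chi\mid\ell)$ and $\varphi_j=\chi(v_j)-\bar\chi(\ell_j)$, define
$$
J=(1-k)\sum_j\varphi_j+kZ,\qquad H=(1-k)\psi\sum_j\bar\chi(\ell_j),\qquad1+\xi=\frac{N\sigma^2}{\|y\|^2(1-h)} .
$$

Given $(\beta,\sigma^2,t)$, the $\ell_j$ have their prior conditional laws given $v_j$. Both $\varphi_j$ and $(v_j^2/\ell_j-1)/2$ then have conditional mean $S(v_j)$, so $J$ has conditional mean $\sum_jS(v_j)$. The density of $t$ given $(\beta,\sigma^2)$ is proportional to $\exp(-U_0-pt/2-\|v\|_1)$. Its logarithm has first derivative $-U_0'+\sum_jS(v_j)$ and second derivative at most $-\|v\|_1/4$. Integration by parts gives $P_\tau(f-\psi J)=0$, so Lemma 9 applies.

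Now $1+\xi$ is the product of $N/w$ and $C_\tau/\{\|y\|^2(1-h)\}$. On $\{t\in\mathcal T\}$ the second factor is bounded and tends to 1 in probability. Hence $\xi\to0$ in $L^4$ on this event, and $\|e\|=o(\sqrt p)$. The bounds on the residual sum of squares give $\|Z-\Gamma\|\le CN=o(\sqrt p)$. With (S7), we obtain
$$
\|2g/p-F\|\to0 . \tag{S8}
$$

We have $\Omega=\Omega_0+k\psi(Z-\Gamma)$, where
$$
\Omega_0=\tfrac p2F-mk\psi\xi+(1-k)\psi\sum_j\chi(v_j)
$$
does not involve $\ell$. Note that $\partial_t\xi=h(1+\xi)$ and $\partial_t\chi(v_j)=-v_j\chi'(v_j)/2$. By (S7) and Lemma 7,
$$
p^{-1}\partial_t\Omega_0\to\tfrac12\psi\{\gamma-k^2-\theta(1-k)\}=0\qquad\text{in }L^4(\pi).
$$
This derivative vanishes for $t\notin\mathcal T$. The Brascamp–Lieb inequality and (S7) therefore give
$$
\|Q_\tau\Omega_0\|^2\le4E\{(\partial_t\Omega_0)^2/\|v\|_1\}=o(p).
$$
By Lemma 3, the last two terms of (S3) have dual norm $o(\sqrt p)$.

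*Step 3: the first term of (S3) tends to zero in $L^2(\pi)$.* Throughout this step, $t\in\mathcal T$. Let $z_j=v_j/\sqrt{\ell_j}$ and $\omega_j=\varphi_j-(z_j^2-1)/2$, so that
$$
J-k\Gamma=(1-k)\sum_j\omega_j+Z-k\Gamma .
$$
Since $P_{\beta\sigma}\Gamma=0$, it suffices for both samplers to show that $P_\beta(Z-h\Gamma)$ and $P_\beta\sum_j\omega_j$ tend to zero.

By (S1),
$$
2P_\beta(Z-h\Gamma)=(\kappa_\tau-h)w-(d_\tau-Nh).
$$
Both $|\kappa_\tau-h|$ and $|d_\tau/N-h|$ are at most $\min(1,C\|W-I_N\|)$. So this term tends to zero by Step 1.

For the other term, note that $E_0(\omega_j\mid\ell_j)=E_0(\omega_j\mid v_j)=0$. Also, $\omega_j$ is even in $z_j$ and satisfies $|\omega_j|\le C(1+\ell_j)(1+z_j^2)$. Under the posterior, given $(\tau,\sigma^2)$, we have $z_j\sim\mathrm N(b_j,1-s_j)$, where
$$
b_j=\sqrt{\tau_j}\,x_j^{\mathsf T}\Sigma_\tau^{-1}y/\sigma,\qquad s_j=\tau_jx_j^{\mathsf T}\Sigma_\tau^{-1}x_j,\qquad b_j^2+s_j\le C\ell_j\|x_j\|^2(1+w).
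$$
When $b^2+s\le1/2$, Taylor expansion shows that the even part of the density ratio of $\mathrm N(b,1-s)$ to $\mathrm N(0,1)$ equals
$$
1+\tfrac12(b^2-s)(z^2-1)+O\{(b^2+s)^2\}
$$
in $L^2(\mathrm N(0,1))$. With $q(\ell_j)=E_0(\omega_jv_j^2\mid\ell_j)/2$, it follows that
$$
\big|P_\beta\omega_j-(b_j^2-s_j)\,q(\ell_j)/\ell_j\big|\le C(1+\ell_j)(b_j^2+s_j)^2 .
$$
When $b_j^2+s_j>1/2$, the same inequality follows from the growth bound on $\omega_j$.

Next,
$$
(b_j^2-s_j)/\ell_j=e^tx_j^{\mathsf T}\big(\Sigma_\tau^{-1}yy^{\mathsf T}\Sigma_\tau^{-1}/\sigma^2-\Sigma_\tau^{-1}\big)x_j,
$$
and the matrix in parentheses has Frobenius norm at most $w+\sqrt N$. Summing over $j$ gives
$$
\Big|P_\beta\sum_j\omega_j\Big|\le C(w+\sqrt N)\Big\|\sum_jq(\ell_j)x_jx_j^{\mathsf T}\Big\|_{\mathrm F}+C(1+w)^2\sum_j(1+\ell_j)^3\|x_j\|^4 .
$$
Because $E_0(\omega_j\mid v_j)=0$, the variables $q(\ell_j)$ have prior mean zero. They are also independent with finite moments, so expanding the fourth power shows that the Frobenius norm has prior $L^4$ norm $O(\eta)$. The last sum has prior $L^4$ norm $O(\eta^2)$. By (S6) and the independence of $w$ and $\tau$, the right side has $L^2(\pi)$ norm $O(N\eta+N^2\eta^2)$, which tends to zero.

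*Step 4: passage to the limit.* Let $u\in L^2(\pi)$ solve $u+p(I-K)u=F-\mathcal LF$, and put $\Delta=u-2g/p$. By (3), (S3), (S8) and Steps 2 and 3,
$$
\|\Delta\|^2+\tfrac p2\|\Delta\|_E^2\le\langle\Delta,\Delta+p(I-K)\Delta\rangle\le o(1)\|\Delta\|+o(\sqrt p)\|\Delta\|_E .
$$
Hence $\|\Delta\|\to0$. It follows that $\|u-F\|\to0$ and $\|p(K-I)u-\mathcal LF\|\to0$.

We now apply Theorem 1.6.5 of Ethier and Kurtz (1986). It states that, for contractions $K$, the existence of such $u$ for every $F$ in a core of $\mathcal L$ implies $\|K^{\lfloor sp\rfloor}F-e^{s\mathcal L}F\|\to0$ for all $F$ and $s$, provided that the embeddings of the limiting space are uniformly bounded. The embeddings of $L^2(\nu_0)$ in $L^2(\pi)$ are uniformly bounded by (S6). Since $\gamma$ is smooth and bounded above and away from zero, $C_c^\infty(\mathbb R)$ is a core (Bakry, Gentil and Ledoux, 2014, Section 3.2). This proves the first claim.

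For (9), Step 1 and the bound $C_\tau\le\|y\|^2$ give $N\sigma^2/\|y\|^2-(1-h)\to0$ in $L^2(\pi)$. So $c_j(\lfloor sp\rfloor)$ converges to the autocorrelation of $h$ at time $s$ under $\mathcal L_j$. By bounded convergence, the left side of (9) is twice the integral of this autocorrelation over $s>0$.

For the beta prior, $\bar h=h-E_{\nu_0}h=U_0'/(a+b)$. The centered primitive of $\gamma_j/\{2(a+b)\}$ solves $-\mathcal L_jF=\bar h$. Therefore
$$
2\int_0^\infty\langle\bar h,e^{s\mathcal L_j}\bar h\rangle_{\nu_0}\,ds=\frac{E_{\nu_0}\gamma_j}{(a+b)^2}.
$$
Dividing by $\mathrm{Var}_{\nu_0}(h)$ gives (9). $\square$
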